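\documentclass[a4paper]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}
\title{Reduced Attitude Control of Gyroscopes with Uncompensated Actuator Dynamics: Almost Global Stability Criteria and a Single-Motor Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the reorientation of an axis-symmetric body with constant nonzero spin when the dynamics of its body-fixed actuators are not cancelled. Raj, Colombo and Simha proved almost global stability of a structure preserving controller for ideal actuators and for an exactly compensated motor lag. We allow any finite-dimensional linear actuator and any delay, common to both axes, for which the rate loop is stable. Here the sign of one frequency response value decides whether a small attitude gain gives almost global stability in a strong sense: all solutions converge, and the equilibria are hyperbolic. With delay, almost global means open and dense. For first order motors we find the exact set of gains with this property, for the structure preserving controller on oblate bodies and for the conventional controller on all bodies. For prolate bodies the first of these results holds when the attitude gain is below half the motor bandwidth. Finally, we give a static controller that is almost globally stabilizing for unknown and unequal motor lags and unknown saturating torque curves. It needs only a lower bound on the inertia ratio, and one bidirectional motor is enough if and only if the inertia is not spherical.
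\end{abstract}
\end{frontmatter}

\section{Introduction}

Spin-stabilized satellites, spinning projectiles and multi-rotors that have given up yaw control are all steered by actuators which rotate with the body. A torque that is steady in space must then be produced as an oscillation at the spin frequency. A motor lag therefore changes the direction of the torque as well as its timing, and at high spin this can drive the spin axis away from its target.

Feedback laws for pointing a body axis go back at least to \cite{bullo,tsiotras}. Bounded torques and uncertain inertia are treated in \cite{gui}. These designs use two independent torques and take the torque itself as the input. For continuous feedback, almost global stability is the most that the topology allows \cite{bhat}. Actuator dynamics have been studied closely for spinning missiles, where sharp coning stability limits are known \cite{yan,fan}, but those limits concern linearized models. Flight with a single rotor has likewise been achieved through a linearized design \cite{mono}.

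The closest work is that of Raj, Colombo and Simha \cite{rcs}. Their structure preserving controller has an attitude gain $k_P$ and a rate gain $k_D$. They prove almost global asymptotic stability for ideal actuators when $k_D>1/4$. For a motor with time constant $\tau$ they require $k_D>(1+\tau)/4$ and invert the motor model, using either the angular acceleration or an observer. This needs exact values of $\tau$ and of the inertia. The resulting error dynamics form a cascade, so the lower bounds on $k_D$ can now be removed by the theorem of Welde, Kvalheim and Kumar \cite{welde}. An uncompensated lag, a delay or a parameter error destroys the cascade. The uncompensated lag is examined in \cite{rcs} by simulation, and we are not aware of an almost global theorem for these controllers in any of the three situations.

The present paper proves such theorems. Below, \emph{strong} almost global stability includes convergence of every solution and hyperbolicity of both equilibria, as in the proofs of \cite{rcs}. The contributions are the following.
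\begin{itemize}
\item Theorem \ref{thm:general} covers every finite-dimensional linear actuator with delay, common to both axes, for which the rate loop is stable. One sign condition is necessary for strong almost global stability, and it is sufficient on an explicit interval of $k_P$. With delay, the region of attraction is shown to be open and dense.
\item Theorem \ref{thm:lag} and Corollary \ref{cor:two} give necessary and sufficient conditions on the gains for a first order motor, outside one explicitly described case. For example, on any non-spherical gyroscope the uncompensated structure preserving controller is strongly almost globally stable for all $k_P>0$ exactly when $\tau^2k^2+4k_D\tau<4$, where $k$ is the body frame nutation frequency.
\item Theorem \ref{thm:motor} gives a controller with no observer and no motor model, which needs only the spin rate and a lower bound on the inertia ratio. It is almost globally stabilizing, in the usual sense, for all positive rate gains and all motor lags. Unless the inertia is spherical, it works with a single bidirectional torque of arbitrarily small size.
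\end{itemize}

The first two results use Popov's method of a priori integral estimates, as developed for pendulum-like systems \cite{leonov}; see also \cite{iqc}. What we add is a set of quadratic identities for the spinning kinematics on the sphere, and a choice of multipliers that makes the estimate exact. That choice uses the interpolation argument behind Gaussian quadrature. The third result is a damping controller in the sense of Jurdjevic and Quinn \cite{jq}, a class whose tolerance of passive actuators is well known \cite{sjk}. Energy and momentum functions have been used for single torque stabilization of the Euler equations \cite{bloch} and for spin recovery with reaction wheels \cite{manchester}. Our contribution there is the almost global pointing result, with exact conditions, through one unknown motor.

Section \ref{sec:model} sets up the model, and Section \ref{sec:control} contains the three theorems. Section \ref{sec:numbers} evaluates the conditions for the vehicle of \cite{rcs}, and Section \ref{sec:conclusion} concludes. The local analysis at the equilibria and an argument specific to delays are in the appendices.

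\section{Spinning rigid body and actuator dynamics}\label{sec:model}

We use the model of \cite{rcs}. The body has attitude $R\in SO(3)$, inertia $\operatorname{diag}(J_{sym},J_{sym},J_{zz})$ and constant spin rate $r\neq0$. The spin axis $\Gamma=Re_3$ is to be brought to a fixed $\Gamma_d\in S^2$. Set
\[
\lambda\triangleq rJ_{zz}/J_{sym},\qquad k\triangleq\lambda-r.
\]
We call the body oblate if $J_{zz}\ge J_{sym}$, that is $k\lambda\ge0$, and prolate otherwise. Its inertia is spherical when $k=0$.

Identify the transverse body plane with $\C$, with inner product $\ip{a}{b}=\Re(\bar ab)$. Let $\omega\in\C$ be the transverse angular velocity and $u\in\C$ the transverse torque divided by $J_{sym}$. Write
\[
x=R^T\Gamma_d,\qquad \zeta=x_1+ix_2,\qquad c=x_3,\qquad z=i\zeta .
\]
Then $z$ represents $\Gamma\times\Gamma_d$ in the body frame, $c=\Gamma^T\Gamma_d$, and $|z|^2+c^2=1$. The kinematics $\dot x=x\times(\Re\omega,\Im\omega,r)$ and Euler's equation become
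\begin{equation}\label{eq:body}
\dot z=-irz-c\,\omega,\qquad \dot c=\Re(\bar z\omega),\qquad \dot\omega=ik\omega+u .
\end{equation}
Since $R\mapsto x$ is a submersion, null sets in these variables correspond to null sets of attitudes.

The actuator turns a command $v\in\C$ into torque according to
\begin{equation}\label{eq:act}
\dot\xi=F\xi+Bv(t-h),\qquad u=C\xi+d\,v(t-h),\qquad h\ge0,
\end{equation}
where $\xi$ is a finite-dimensional complex vector, possibly absent. Real coefficients describe identical dynamics on the two body axes. The transfer function is
\[
G(s)=e^{-hs}\big(d+C(sI-F)^{-1}B\big).
\]
If $h>0$, the state includes the commands issued during $(t-h,t)$, as an element of $L^2$.

Let $\chi_\pm$ be the equilibria at which $c=\pm1$ and all other variables vanish. The desired one is $\chi_+$. A closed loop is \emph{almost globally asymptotically stable} (AGAS) if $\chi_+$ is asymptotically stable and its region of attraction is open and dense and, when there is no delay, has full measure. It is \emph{strongly AGAS} if, in addition, both $\chi_\pm$ are hyperbolic and every solution converges to one of them.

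\section{Reduced Attitude Controllers}\label{sec:control}

The first two subsections concern the family
\begin{equation}\label{eq:law}
v=-k_D\omega+k_P(bz+g\dot z),\qquad k_P>0,\quad g\ge0,\quad b,k_D\in\C .
\end{equation}
By \eqref{eq:body} this is the static feedback $v=-(k_D+k_Pgc)\omega+k_P(b-igr)z$. It grows linearly in $\omega$, so solutions exist for all $t\ge0$. For real $k_D>0$ the family contains both controllers of \cite{rcs}, whose desired rate is $\omega_d=k_Pz$:
\[
\text{structure preserving: } b=k_D-ik,\ g=1;\qquad\text{conventional: } b=1,\ g=0 .
\]
Parameter errors stay within the family. A wrong value of $k$ changes $b$, and a wrong torque scale multiplies $k_P$ and $k_D$ while leaving $b$ fixed.

\subsection{Controllers with General Actuator Dynamics and Delay}

We assume that the rate loop alone is stable:
\begin{equation}\label{eq:rate}
\det(sI-F)\,\big(s-ik+k_DG(s)\big)\neq0\qquad\text{for }\Re s\ge0 .
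\end{equation}
The transfer function from $k_Pz$ to $\omega$ is
\begin{equation}\label{eq:T}
T(s)\triangleq\frac{(b+gs)G(s)}{s-ik+k_DG(s)} .
\end{equation}

Indeed, $(\omega,\xi)$ solves a linear retarded equation driven by $k_P(bz+g\dot z)$. By \eqref{eq:rate} this equation is exponentially stable \cite{hale}. Its impulse response $\kappa$, with output $\omega$, vanishes for $t<h$, and both $\kappa$ and $\dot\kappa$ decay exponentially for $t>h$. Integration by parts gives
\begin{equation}\label{eq:conv}
w(t)\triangleq\frac{\omega(t)}{k_P}=f(t)+\int_{[0,t]}z(t-s)\,d\theta(s),\qquad d\theta=b\kappa\,ds+g\,d\kappa .
\end{equation}
Here $f$ decays exponentially, the measure $|\theta|$ has a finite exponential moment, and $T$ is the Laplace transform of $\theta$. In particular $T$ is holomorphic and bounded in a half plane $\Re s>-\epsilon$. Since $|z|\le1$, both $w$ and $\dot z$ are bounded along every solution.

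The following lemma takes the place of a Lyapunov function.

\begin{lemma}\label{lem:conv}
Assume \eqref{eq:rate} and $T(-ir)\ne0$. Let $\varphi(\gamma)=\varphi_0+\varphi_1\gamma+\varphi_2\gamma^2$ be a real polynomial that is positive on $[-k_P,k_P]$. Suppose that a real affine function $\ell$ satisfies
\begin{equation}\label{eq:fdi}
\ell(\nu)\Re T(i\nu)\ \ge\ \varphi_0|T(i\nu)|^2-\varphi_1(\nu+r)\Im T(i\nu)+\varphi_2(\nu+r)^2
\qquad(\nu\in\R).
\end{equation}
Then every solution of \eqref{eq:body}--\eqref{eq:law} converges to $\chi_+$ or $\chi_-$.
\end{lemma}

\begin{proof}
Put $y=\dot z+irz$. The kinematics give $y=-k_Pc\,w$ with $c$ real. Hence
\[
\Re(\bar zw)=\dot c/k_P,\qquad \Im(\bar yw)=0,\qquad \Re(\bar yw)=-k_Pc|w|^2,\qquad |y|^2=k_P^2c^2|w|^2 .
\]
Write $\ell(\nu)=\ell_0+\ell_1(\nu+r)$ and define the Hermitian form
\[
\mathcal Q(z,w,y)=\varphi_0|w|^2-\varphi_1\Re(\bar yw)+\varphi_2|y|^2-\ell_0\Re(\bar zw)+\ell_1\Im(\bar yw).
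\]
Along a solution,
\begin{equation}\label{eq:Qtime}
\mathcal Q(z,w,y)=\varphi(k_Pc)|w|^2-\ell_0\dot c/k_P .
\end{equation}
On the other hand, \eqref{eq:fdi} says that $\mathcal Q\big(1,T(i\nu),i(\nu+r)\big)\le0$.

For $L>2$ let $z_L(t)=\min\{1,t,L-t\}\,z(t)$ on $[0,L]$, and $z_L=0$ elsewhere. Let $w_L=\theta*z_L$ and $y_L=\dot z_L+irz_L$. Plancherel's theorem gives
\[
\int_\R\mathcal Q(z_L,w_L,y_L)\,dt\le0 .
\]
All these signals are bounded uniformly in $L$. By \eqref{eq:conv}, there are constants $C_1,\epsilon>0$ independent of $L$ such that
\[
\big|(z_L,w_L,y_L)-\mathbf 1_{[0,L]}(z,w,y)\big|(t)\le C_1\big(e^{-\epsilon|t|}+e^{-\epsilon|t-L|}\big).
\]
Thus $\int_0^L\mathcal Q(z,w,y)\,dt$ is bounded above uniformly in $L$. Since $|c|\le1$ and $\varphi(k_Pc)$ has a positive lower bound, \eqref{eq:Qtime} shows that $w\in L^2(0,\infty)$. The same then holds for $y$.

It follows that, for each fixed $s$,
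\[
z(t)-e^{-irs}z(t-s)=\int_{t-s}^te^{-ir(t-t')}y(t')\,dt'\longrightarrow0 .
\]
Dominated convergence in \eqref{eq:conv} now gives $w(t)-T(-ir)z(t)\to0$. As $T(-ir)\ne0$, we obtain $\int_t^{t+1}|z|^2\to0$. The function $z$ is Lipschitz, so $z\to0$. Consequently $w\to0$, $\dot z\to0$, and $c$ tends to $1$ or to $-1$. The input of the stable rate loop tends to zero, so $\xi$ and $v$ do as well.
\end{proof}

Call $\nu\in\R$ \emph{critical} if $T(i\nu)$ is purely imaginary and nonzero. Define
\begin{equation}\label{eq:Kstar}
\gamma(\nu)\triangleq-\frac{i(\nu+r)}{T(i\nu)}\in\R,\qquad
K^*\triangleq\inf\{|\gamma(\nu)|:\nu\text{ critical}\},
\end{equation}
with $K^*=\infty$ if there is no critical frequency.

\begin{theorem}\label{thm:general}
Consider the closed loop \eqref{eq:body}--\eqref{eq:law} under assumption \eqref{eq:rate}.
\begin{enumerate}
\item[(a)] If it is strongly AGAS, then $\Re T(-ir)>0$ and $k_P<K^*$.
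\end{enumerate}
Conversely, let $\Re T(-ir)>0$, and if $h>0$ assume also $k_Pg<|k_D|$.
\begin{enumerate}
\item[(b)] Let $M=\sup_\nu|T(i\nu)|$, and choose $\delta,m_0>0$ with $\Re T(i\nu)\ge m_0$ for $|\nu+r|\le\delta$. The closed loop is strongly AGAS whenever
\[
k_P<K_0\triangleq\frac{\delta}{M\sqrt{1+M/m_0}} .
\]
\item[(c)] If $\nu\mapsto\Re T(i\nu)$ changes sign at most once, the closed loop is strongly AGAS whenever $k_P<K^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the following facts from \ref{app:lin}, which hold when $\Re T(-ir)\ne0$. If $k_P<K^*$, both equilibria are hyperbolic and exactly one is stable. The stable one is $\chi_+$ if and only if $\Re T(-ir)>0$. If $k_P=K^*$, one of the equilibria is not hyperbolic.

(a) If $\Re T(-ir)=0$, take $\nu=-r$ and $c=0$. If $k_P>K^*$, take a critical $\nu$ with $|\gamma(\nu)|<k_P$, and $c=\gamma(\nu)/k_P$. In either case let
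\[
z=\sqrt{1-c^2}\,e^{i\nu t},\qquad \omega=k_PT(i\nu)z,
\]
with the actuator in the corresponding sinusoidal steady state. Then $\Re(\bar z\omega)=0$ and $i(\nu+r)z=-c\omega$. This coning motion is therefore a solution, and it approaches neither $\chi_+$ nor $\chi_-$. The facts above exclude the remaining cases, namely $k_P=K^*$, and $k_P<K^*$ with $\Re T(-ir)<0$.

For (b) and (c), it is enough to have $k_P<K^*$ and to verify \eqref{eq:fdi}. Then every solution converges, $\chi_+$ is exponentially stable with an open region of attraction, and $\chi_-$ is hyperbolic and unstable. For $h=0$, the stable manifold theorem shows that the states attracted to $\chi_-$ form a null set. For $h>0$, they form a set with empty interior by \ref{app:delay}.

(b) Critical frequencies satisfy $|\nu+r|>\delta$, so $K^*\ge\delta/M>K_0$. With $\varphi(\gamma)=K^2-\gamma^2$, inequality \eqref{eq:fdi} reads
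\begin{equation}\label{eq:disc}
\ell(\nu)\Re T(i\nu)+(\nu+r)^2\ge K^2|T(i\nu)|^2 .
\end{equation}
Take $K=K_0$ and the constant $\ell=K^2M^2/m_0$. For $|\nu+r|\le\delta$ the first term is at least $K^2M^2$. For other $\nu$ the left side is at least $\delta^2-K^2M^3/m_0=K^2M^2$.

(c) Choose $k_P<K<K^*$. There is an affine $\ell_*$ such that $\ell_*\Re T\ge0$, with equality only at zeros of $\Re T$. One may take $\ell_*=1$ if the sign never changes, and $\ell_*=\pm(\nu-\nu_0)$ if it changes at $\nu_0$. The set
\[
S=\{\nu:|\nu+r|\le K|T(i\nu)|\}
\]
is compact. A zero of $\Re T$ in $S$ would differ from $-r$, and would thus be critical with $|\gamma(\nu)|\le K$, which is impossible. So $\ell_*\Re T$ has a positive minimum on $S$, and a large positive multiple of $\ell_*$ satisfies \eqref{eq:disc} on $S$. Outside $S$, every positive multiple does.
\end{proof}

\begin{remark}
For the structure preserving controller with $G=1$ we have $T=1$ and $K^*=\infty$. Exact compensation of a motor is the case $F=-1/\tau$, $B=0$, $C=d=1$, with $\xi$ the torque error. Thus part (c) contains Theorems 1 and 3 of \cite{rcs}, for all $k_P,k_D>0$.
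\end{remark}

\begin{remark}
Let $F$ be Hurwitz, $G(ik)G(-ir)\ne0$, and $h$ arbitrary. Then some static law \eqref{eq:law} with complex gains is strongly AGAS. To see this, take $k_D=\epsilon\overline{G(ik)}$ with $\epsilon>0$ small. Any zero of $s-ik+k_DG(s)$ with $\Re s\ge0$ lies within $O(\epsilon)$ of $ik$. The only zero there is $ik-\epsilon|G(ik)|^2+O(\epsilon^2)$, so \eqref{eq:rate} holds. Now take $g=0$, choose $b$ with $T(-ir)=1$, and apply (b).
\end{remark}

\subsection{Structure Preserving and Conventional Controllers with Motor Dynamics}

We now take the motor model of \cite{rcs}, without compensating for it:
\begin{equation}\label{eq:lag}
\tau\dot u=v-u,\qquad\tau\ge0 .
\end{equation}
Let $k_D>0$ and $p\triangleq\Re b>0$, and put $q\triangleq\Im b+gk$. Both controllers of \cite{rcs} have $q=0$. If the structure preserving controller uses an estimate $\hat k$ of $k$, then $q=k-\hat k$. Define
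\begin{equation}\label{eq:P}
P(\mu)\triangleq(g-p\tau)\mu^2+(q-p\tau k)\mu+pk_D .
\end{equation}
Here $\Re T$ may change sign twice, so Theorem \ref{thm:general}(c) does not settle the question. The next theorem shows that the necessary conditions are still sufficient.

\begin{theorem}\label{thm:lag}
Let $k_D,p>0$. Assume that $P$ does not have two distinct zeros strictly between $0$ and $-\lambda$, or that $2g\tau k_P<1$. Then the closed loop \eqref{eq:body}, \eqref{eq:law}, \eqref{eq:lag} is strongly AGAS if and only if
\begin{equation}\label{eq:exact}
P(-\lambda)>0\qquad\text{and}\qquad
k_P<K^*=\min\Big\{\frac{|\mu(\mu+\lambda)|}{p}:\ \mu\in\R,\ P(\mu)=0\Big\},
\end{equation}
where $\min\emptyset=\infty$. The necessity of \eqref{eq:exact} holds without the assumption on $P$ or $2g\tau k_P$.
\end{theorem}

\begin{proof}
Along the rate loop, $\frac12(k_D|\omega|^2+\tau|u|^2)$ has derivative $-|u|^2$, and $u\equiv0$ forces $\omega=0$. Hence \eqref{eq:rate} holds. Put $\mu=\nu-k$ and $n=\nu+r=\mu+\lambda$. Then $T(i\nu)=N/D$, where
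\[
N=p+i(g\mu+q)\neq0,\qquad D=k_D-\tau\mu(\mu+k)+i\mu,\qquad \Re(N\bar D)=P(\mu).
\]
So $\Re T(-ir)$ has the sign of $P(-\lambda)$, and the critical frequencies correspond to the real zeros $\mu_j$ of $P$. At such a zero, the value $\gamma_j$ of \eqref{eq:Kstar} satisfies
\begin{equation}\label{eq:cross}
nD=i\gamma_jN .
\end{equation}
The imaginary part of \eqref{eq:cross} gives $\gamma_j=\mu_j(\mu_j+\lambda)/p$. This proves the formula for $K^*$, and necessity follows from Theorem \ref{thm:general}(a).

Assume \eqref{eq:exact}. If $P$ changes sign at most once, Theorem \ref{thm:general}(c) applies. Otherwise $P$ is quadratic with real zeros $\mu_1\ne\mu_2$. As in the previous proof, only \eqref{eq:fdi} remains to be verified.

We use the following observation. Let $Q$ be a real polynomial of degree at most four, whose $\mu^4$ coefficient $a$ and values $Q(\mu_1),Q(\mu_2)$ are nonnegative. Then
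\begin{equation}\label{eq:gauss}
Q+\ell P\ge0\quad\text{on }\R\text{ for some real affine }\ell .
\end{equation}
Indeed, the polynomial
\[
a(\mu-\mu_1)^2(\mu-\mu_2)^2+\frac{Q(\mu_1)(\mu-\mu_2)^2+Q(\mu_2)(\mu-\mu_1)^2}{(\mu_1-\mu_2)^2}
\]
is nonnegative. Its difference from $Q$ has degree at most three and vanishes at $\mu_1$ and $\mu_2$, so that difference has the form $\ell P$.

Both $P(0)=pk_D$ and $P(-\lambda)$ are positive. Therefore either neither zero or both zeros lie between $0$ and $-\lambda$.

\emph{Case 1: neither zero lies between.} Then $\gamma_1,\gamma_2\ge K^*$. Choose $k_P<K<K^*$ and the one-sided weight $\varphi(\gamma)=K-\gamma$. After multiplication by $|D|^2$, inequality \eqref{eq:fdi} becomes $Q+\ell P\ge0$, with
\[
Q=-K|N|^2-n\Im(N\bar D),\qquad
\Im(N\bar D)=(g\mu+q)\big(k_D-\tau\mu(\mu+k)\big)-p\mu .
\]
This $Q$ has degree at most four, and its $\mu^4$ coefficient is $g\tau\ge0$. By \eqref{eq:cross}, $nN\bar D=-i\gamma_j|N|^2$ at $\mu_j$, so
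\[
Q(\mu_j)=(\gamma_j-K)|N|^2>0 .
\]
Hence \eqref{eq:gauss} applies.

\emph{Case 2: both zeros lie between.} Then $\gamma_1,\gamma_2\le-K^*$, and $2g\tau k_P<1$ by assumption. Choose $k_P<K<K^*$ with $2g\tau K<1$, and take $\varphi(\gamma)=K^2-\gamma^2$. We need $n^2|D|^2-K^2|N|^2+\ell P\ge0$. It suffices to prove \eqref{eq:gauss} for the smaller polynomial
\begin{align*}
Q&=n^2|D|^2-K^2|N|^2-(n\Re D-K\Im N)^2\\
&=n^2\mu^2+2Kn\Re D\,\Im N-K^2\big(|N|^2+(\Im N)^2\big).
\end{align*}
It has degree four, with leading coefficient $1-2g\tau K>0$. By \eqref{eq:cross}, $n\Re D=|\gamma_j|\Im N$ at $\mu_j$. Since $|\gamma_j|>K$,
\[
Q(\mu_j)=(\gamma_j^2-K^2)|N|^2-(|\gamma_j|-K)^2(\Im N)^2\ge0 .
\]
So \eqref{eq:gauss} applies again.
\end{proof}

\begin{corollary}\label{cor:two}
Let $k_P,k_D,\tau>0$, and let the motor be \eqref{eq:lag}.
\begin{enumerate}
\item[(a)] If $k\ne0$, the structure preserving controller is strongly AGAS for every $k_P>0$ if and only if
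\[
\tau^2k^2+4k_D\tau<4 .
\]
\item[(b)] Suppose that the body is oblate or that $k_P<1/(2\tau)$. The structure preserving controller is strongly AGAS if and only if $\lambda^2+k_D^2>k_D\tau r\lambda$ and $k_Pk_D<|\mu(\mu+\lambda)|$ for each real root of
\[
(1-k_D\tau)\mu^2-k_D\tau k\mu+k_D^2=0 .
\]
\item[(c)] For every body, the conventional controller is strongly AGAS if and only if
\[
k_P<\frac{k_D}{\tau}-\frac12\Big(rk+|r|\sqrt{k^2+4k_D/\tau}\Big).
\]
The right side is positive exactly when $k_D>\tau r\lambda$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the structure preserving controller, $P$ is the polynomial displayed in (b), and $P(-\lambda)=\lambda^2+k_D^2-k_D\tau r\lambda$. Since $P(0)>0$, all $k_P$ are admissible exactly when $P$ has no real zero. For $k\neq0$ the polynomial is nonconstant, so this means that its discriminant is negative. This gives (a).

In general, two zeros of \eqref{eq:P} between $0$ and $-\lambda$ would have a positive product, and a sum with the sign of $-\lambda$. This requires
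\[
g>p\tau\qquad\text{and}\qquad\lambda(q-p\tau k)>0 .
\]
The second inequality fails when $q=0$ and the body is oblate. Together with Theorem \ref{thm:lag}, this gives (b).

The first inequality fails for the conventional controller. In that case $P=k_D-\tau\mu(\mu+k)$ has the zeros $\mu_j=\frac12(-k\pm\sqrt{k^2+4k_D/\tau})$, and $\gamma_j=k_D/\tau+r\mu_j$. Since $P$ is concave, $P(-\lambda)=k_D-\tau r\lambda$ is positive exactly when both $\gamma_j$ are. So \eqref{eq:exact} is equivalent to $k_P<\min_j\gamma_j$, which is (c).
\end{proof}

\begin{remark}
In Case 1 of the proof of Theorem \ref{thm:lag}, the limit $K^*$ is sharp even for local stability. The function $\Im\big(-i(\nu+r)/T(i\nu)\big)=-nP/|N|^2$ has a simple zero at each critical frequency. By the Cauchy--Riemann equations, the derivative of $-(s+ir)/T(s)$ has nonzero real part there. A root of $s+ir+k_PT(s)$ thus crosses the imaginary axis transversally at $k_P=K^*$, and $\chi_+$ is unstable for $k_P$ slightly larger. In this case almost global stability lasts exactly until the linearization first fails.
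\end{remark}

\begin{remark}\label{rem:flip}
The conventional controller has $\Im N=0$, so the computation in Case 2 is valid for either sign of $\gamma_j$. Suppose $0<k_D<\tau r\lambda$ and $k_P<K^*$. Lemma \ref{lem:conv} still gives convergence of all solutions, but now $\Re T(-ir)<0$ and the stable equilibrium is $\chi_-$. Almost every solution then converges to the antipode $\Gamma=-\Gamma_d$.
\end{remark}

\subsection{Observer-Free Controller for Unknown Motors}

By Corollary \ref{cor:two}(c) and the necessity of \eqref{eq:exact}, neither controller of \cite{rcs} remains strongly AGAS for all lags with fixed gains. We now give a controller that is AGAS for all lags, under a more general motor model. There are $m\ge1$ motors, with
\begin{equation}\label{eq:motors}
\tau_j\dot\xi_j=v_j-\xi_j,\qquad u=\sum_{j=1}^ma_j\,\sigma_j(\xi_j),\qquad \xi_j,v_j\in\R .
\end{equation}
The unit vectors $a_j\in\C$ are the known torque axes. The time constants $\tau_j>0$ are unknown. So are the torque curves $\sigma_j$, which absorb the factor $1/J_{sym}$. We assume only that they are smooth and that
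\begin{equation}\label{eq:sigma}
\sigma_j'(0)>0,\qquad s\,\sigma_j(s)>0\quad(s\ne0).
\end{equation}
Thus each motor acts in both directions, but $\sup|\sigma_j|$ may be arbitrarily small.

The proposed controller is
\begin{equation}\label{eq:new}
v_j=-k_j\ip{a_j}{\omega-\rho\zeta},\qquad k_j>0,\quad\rho\in\R .
\end{equation}
Each motor uses one rate component and one direction cosine. No gyroscopic term is cancelled. Instead, the design rests on two first integrals of the free gyroscope: the transverse energy, and the angular momentum along $\Gamma_d$. From \eqref{eq:body} we have $\dot\zeta=-ir\zeta+ic\omega$ and $\dot c=\Im(\bar\zeta\omega)$, and therefore
\begin{equation}\label{eq:integrals}
\frac{d}{dt}\,\frac{|\omega|^2}2=\ip{\omega}{u},\qquad
\frac{d}{dt}\big(\lambda c+\ip{\zeta}{\omega}\big)=\ip{\zeta}{u}.
\end{equation}

\begin{theorem}\label{thm:motor}
Let $k_j,\tau_j>0$ be arbitrary and let the smooth functions $\sigma_j$ satisfy \eqref{eq:sigma}. The closed loop \eqref{eq:body}, \eqref{eq:motors}, \eqref{eq:new} is AGAS if and only if
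\begin{enumerate}
\item[(i)] $0<\rho/r\le J_{zz}/J_{sym}$, and
\item[(ii)] the axes $a_j$ span the plane, or $J_{zz}\ne J_{sym}$.
\end{enumerate}
In that case every solution converges to $\chi_+$ or $\chi_-$. If moreover $\rho/r<J_{zz}/J_{sym}$, and the axes span the plane or $J_{zz}\ne2J_{sym}$, then $\chi_+$ is locally exponentially stable. If (ii) fails, no controller makes $\chi_+$ asymptotically stable.
\end{theorem}

\begin{proof}
Condition (i) is equivalent to $0<\rho^2\le\rho\lambda$. Let $W=\sum_j\frac{\tau_j}{k_j}\int_0^{\xi_j}\sigma_j(s)\,ds$ and
\begin{align}
V&=\tfrac12|\omega|^2-\rho\ip{\zeta}{\omega}+\rho\lambda(1-c)+W\label{eq:V}\\
&=\tfrac12|\omega-\rho\zeta|^2+(\rho\lambda-\rho^2)(1-c)+\tfrac12\rho^2(1-c)^2+W .\label{eq:V2}
\end{align}
By \eqref{eq:integrals},
\[
\dot V=\ip{\omega-\rho\zeta}{u}+\sum_j\frac{\sigma_j(\xi_j)(v_j-\xi_j)}{k_j}
=-\sum_j\frac{\xi_j\sigma_j(\xi_j)}{k_j}\le0 .
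\]

\emph{Necessity.} If $\rho=0$, there are solutions with $\omega=0$, $\xi=0$ and any constant value of $c$. If $\rho\lambda<\rho^2$, then \eqref{eq:V2} is negative at points arbitrarily close to $\chi_+$, and solutions from these points cannot converge to $\chi_+$. If (ii) fails, then $k=0$ and $\ip{ia_1}{\omega}$ is conserved under every input.

\emph{Sufficiency.} Assume (i) and (ii). By \eqref{eq:V2}, $V$ is positive definite about $\chi_+$, so $\chi_+$ is stable. Along any solution, $V$ bounds $\omega$. Hence $v_j$ is bounded, and so is $\xi_j$. By LaSalle's principle, the limit set consists of complete solutions on which
\begin{equation}\label{eq:limit}
\xi=0,\qquad \omega=\omega_0e^{ikt},\qquad \ip{a_j}{\omega-\rho\zeta}=0\quad\text{for all }j\text{ and }t .
\end{equation}
We show that \eqref{eq:limit} forces $\omega=\zeta=0$.

If the axes span the plane, then $\omega=\rho\zeta$, and the equation for $\zeta$ gives $(\lambda-c\rho)\zeta=0$. If $\zeta\ne0$, then $|c\rho|<|\rho|\le|\lambda|$, a contradiction.

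If they do not span the plane, then $k\ne0$. When $\omega_0=0$ we have $\zeta=\zeta_0e^{-irt}$, and \eqref{eq:limit} gives $\zeta_0=0$ because $r\neq0$. When $\omega_0\ne0$, shift time so that $\omega_0>0$, and let $H=\sqrt{\omega_0^2+\lambda^2}>|\lambda|$. The general solution of the kinematics is then
\begin{align*}
\zeta&=e^{ikt}\Big(\frac{A\omega_0}{H}+(H+\lambda)\beta e^{-iHt}-(H-\lambda)\bar\beta e^{iHt}\Big),\\
c&=\frac{A\lambda}{H}-2\omega_0\Re(\beta e^{-iHt}),
\end{align*}
with $A\in\R$ and $\beta\in\C$. So $\ip{a_1}{\omega-\rho\zeta}$ is a sum of three sinusoids, with frequencies $|k|$, $|k-H|$ and $|k+H|$. Because $k\ne0$, the highest frequency $|k|+H$ occurs only once. Its amplitude is $|\rho|(H\pm\lambda)|\beta|$, and therefore $\beta=0$. Now $|x|=1$ gives $A=\pm1$, and \eqref{eq:limit} becomes
\[
\omega_0\,(1\mp\rho/H)\,\ip{a_1}{e^{ikt}}\equiv0 .
\]
This is impossible, since $H>|\rho|$ and $k\neq0$.

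Limit sets are connected, so every solution converges to $\chi_+$ or to $\chi_-$. In \ref{app:lin} we show that the states attracted to $\chi_-$ form a null set, and we verify the assertion on exponential stability.
\end{proof}

\begin{remark}
For an oblate body, any $\rho$ with $0<\rho/r\le1$ satisfies (i). The law \eqref{eq:new} then contains no inertia or motor parameter at all. By comparison, Theorem 4 of \cite{rcs} uses two unsaturated torques, a common known time constant, the exact inertia and an observer. The controller there does prescribe the rate error dynamics when its model is exact, and we make no such claim about the transients of \eqref{eq:new}.
\end{remark}

\section{Numerical Values for the Trispinner}\label{sec:numbers}

The tricopter of \cite{rcs} has $J_{zz}/J_{sym}=2.76/1.55$ and $\tau=0.0846$ s, and it spins at about $1500$ deg/s. Thus $r\approx26.2$, $\lambda\approx46.6$ and $k\approx20.4$ rad/s. The values below come from the closed formulas above; no simulation is involved.

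For the uncompensated structure preserving controller, Corollary \ref{cor:two}(a) allows every $k_P>0$ when $k_D$ is below about $2.99$. Part (b) gives the following limits, in units of s$^{-1}$.
\begin{center}
\begin{tabular}{lcccc}
\hline
$k_D$ & $2$ & $5$ & $10$ & $20$\\
$K^*$ & $\infty$ & $39.6$ & $32.3$ & $27.3$\\
\hline
\end{tabular}
\end{center}
For $k_D$ between about $29$ and $74$, no $k_P$ makes the loop strongly AGAS. More rate damping can therefore be harmful.

The conventional controller requires $k_D>\tau r\lambda\approx103$. At $k_D=5$, Remark \ref{rem:flip} shows that it sends almost every initial state to the antipode for all $k_P$ below about $126$. These conclusions are consistent with the behaviour of the two controllers in Fig.~4 of \cite{rcs}.

\section{Conclusions}\label{sec:conclusion}

Almost global stabilization of the spin axis does not require cancellation of the actuator dynamics. For linear actuators with delay and a stable rate loop, the sign of $\Re T(-ir)$ decides strong almost global stability at small attitude gain. For first order motors, the admissible gains are given exactly by the roots of a quadratic, under the hypothesis of Theorem \ref{thm:lag}. A static law built from the first integrals of the gyroscope handles all motor lags, and needs only one bidirectional motor when the inertia is not spherical.

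Two questions about first order motors are left open. We do not know whether \eqref{eq:exact} is sufficient when both zeros of $P$ lie between $0$ and $-\lambda$ and $2g\tau k_P\ge1$. For the structure preserving controller with the correct $k$, this concerns prolate bodies only. Also, coning motions exist for all $k_P>K^*$, but we have not excluded that the loop is AGAS in the weaker sense at some such gains.

\appendix
\section{Linearization about the Equilibria}\label{app:lin}

\subsection*{The controller \eqref{eq:law}}

At $\chi_\pm$ the kinematics linearize to $\dot z=-irz\mp\omega$. The characteristic function of the closed loop is the left side of \eqref{eq:rate} multiplied by $\Delta_{\pm k_P}(s)$, where
\[
\Delta_\gamma(s)=s+ir+\gamma T(s).
\]
So the characteristic roots with $\Re s\ge0$ are the zeros of $\Delta_{\pm k_P}$ in that half plane, together with their conjugates when the system is regarded as real.

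Assume $\Re T(-ir)\ne0$. For real $\gamma\neq0$, we have $\Delta_\gamma(i\nu)=0$ exactly when $\nu$ is critical and $\gamma=\gamma(\nu)$. Critical frequencies stay away from $-r$ and $T$ is bounded, so $K^*>0$. If $K^*$ is finite, a minimizing sequence in \eqref{eq:Kstar} is bounded, and $|T|$ is bounded away from zero along it. The infimum is therefore attained, and one of $\chi_\pm$ is not hyperbolic at $k_P=K^*$.

Zeros of $\Delta_\gamma$ with $\Re s\ge0$ satisfy $|s+ir|\le|\gamma|\sup_{\Re s\ge0}|T(s)|$. By the argument principle, their number is constant for $\gamma\in(0,K^*)$ and for $\gamma\in(-K^*,0)$. For small $\gamma$, the only zero near $-ir$ is
\[
s=-ir-\gamma T(-ir)+O(\gamma^2).
\]
The number is thus zero if $\gamma\Re T(-ir)>0$, and one otherwise. With the principle of linearized stability \cite{hale}, this proves the facts used in Theorem \ref{thm:general}.

\subsection*{The controller \eqref{eq:new}}

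Assume (i) and (ii), and put $\alpha=\rho/\lambda\in(0,1]$. Near the equilibrium with $c=c_0\in\{1,-1\}$, use the coordinates $(\psi,\omega,\xi)$, where $\psi=\zeta-c_0\omega/\lambda$. The linearized equations have
\[
\dot\psi=-ir\psi-c_0u/\lambda,\qquad\dot\omega=ik\omega+u,\qquad
\omega-\rho\zeta=(1-c_0\alpha)\omega-\rho\psi .
\]
The quadratic part of \eqref{eq:V} is
\[
V_2=\frac{1-c_0\alpha}{2}|\omega|^2+\frac{c_0\rho\lambda}{2}|\psi|^2+\sum_j\frac{\tau_j\sigma_j'(0)}{2k_j}\xi_j^2 ,
\]
and $\dot V_2=-\sum_j\sigma_j'(0)\xi_j^2/k_j$ along the linear flow. Let $E$ be the invariant subspace of states whose linear solutions have $\xi\equiv0$. On $E$,
\begin{equation}\label{eq:E}
\ip{a_j}{(1-c_0\alpha)\omega_0e^{ikt}-\rho\psi_0e^{-irt}}\equiv0\qquad\text{for all }j .
\end{equation}

First let $c_0=1$, under the additional hypotheses for exponential stability. Then $\alpha<1$ and $V_2$ is positive definite. We always have $k\ne-r$, and if the axes do not span the plane we also have $k\ne0$ and $k\ne r$. So \eqref{eq:E} gives $E=\{0\}$, and the linearization is Hurwitz by LaSalle's principle.

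Now let $c_0=-1$, with only (i) and (ii) assumed. This equilibrium need not be hyperbolic. Equation \eqref{eq:E} implies $(1+\alpha)|\omega_0|=|\rho||\psi_0|$. This is immediate if the axes span the plane. Otherwise it holds because equal sinusoids of nonzero frequency have equal amplitudes. Hence $V_2$ is negative definite on $E$, where it equals
\[
-\frac{1+\alpha}{2\alpha}|\omega|^2 .
\]

The $V_2$-orthogonal complement $E'$ of $E$ is therefore a complementary subspace. Polarizing the formula for $\dot V_2$ shows that the $V_2$-product of two solutions is constant when one of them lies in $E$. So $E'$ is invariant. An eigenvalue on the imaginary axis in $E'$ would give a nonzero periodic or constant solution in $E'$. On that solution $V_2$ would be constant, so it would lie in $E$, a contradiction. Thus the centre subspace is contained in $E$. Consequently $V<V(\chi_-)$ on a sufficiently small local centre manifold, except at $\chi_-$ itself.

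We use the asymptotic phase property of centre manifolds \cite{vdb}: a solution of a smooth system that converges to an equilibrium differs, for large $t$, by $O(e^{-\epsilon t})$ from a solution on the local centre manifold. In our case the latter solution converges to $\chi_-$, so it has $V\ge V(\chi_-)$, and it must be $\chi_-$ itself. Every solution attracted to $\chi_-$ therefore converges exponentially and lies on the stable manifold. The form $V_2$ is nonnegative on the stable subspace but takes negative values elsewhere. Hence the stable manifold has positive codimension and measure zero.

\section{The Undesired Equilibrium in the Presence of Delay}\label{app:delay}

Let $h>0$ and $k_Pg<|k_D|$. Assume \eqref{eq:rate}, and suppose that $\chi_-$ has a characteristic root $s_0$ with $\Re s_0>0$. We prove that the set of states attracted to $\chi_-$ has empty interior.

With $\eta=(\omega,\xi)$, write the linear part of the plant as
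\[
\dot\eta=A_0\eta+B_0v(t-h),\qquad\omega=C_0\eta .
\]
Assumption \eqref{eq:rate} implies $G\not\equiv0$, so $C_0e^{A_0t}B_0\not\equiv0$. Let $v_0\in L^2(0,h)$ be the stored command, and consider the time-$h$ map
\[
\Phi:\big(x(0),\eta(0),v_0\big)\longmapsto\big(x(h),\eta(h),v|_{(0,h)}\big).
\]
It is obtained by solving an ordinary differential equation and is $C^1$. Its derivative is compact, because the last component maps boundedly into $H^1(0,h)$.

\emph{The derivative has dense range at every state.} First consider the linear map $(\eta(0),v_0)\mapsto(\eta(h),\omega(\cdot))$, with $\omega(\cdot)$ regarded as an element of $L^2(0,h)$. Let $(\pi_h,\phi)$ be orthogonal to its range, and solve $-\dot\pi=A_0^*\pi+C_0^*\phi$ with $\pi(h)=\pi_h$. Integration by parts gives $\pi(0)=0$ and $B_0^*\pi\equiv0$. Hence
\[
\int_0^tB_0^*e^{-A_0^*(t-s)}C_0^*\,\phi(s)\,ds=0\qquad(0\le t\le h).
\]
The kernel is analytic and not identically zero. Repeated differentiation therefore yields a homogeneous Volterra equation of the second kind for $\phi$. So $\phi=0$, and then $\pi_h=0$. The first map thus has dense range.

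Next, the variational map $(\delta x(0),\delta\omega(\cdot))\mapsto(\delta x(h),\delta v(\cdot))$ is bounded in the $L^2$ norms. It is also onto. The coefficient $-(k_D+k_Pgc)$ of $\delta\omega$ in $\delta v$ never vanishes, so we can express $\delta\omega$ through $\delta v$ and $\delta x$, and integrate backwards from $\delta x(h)$. Composing the two maps shows that $D\Phi$ has dense range. The same follows for the derivative of every iterate of $\Phi$.

\emph{Conclusion.} The compact operator $D\Phi(\chi_-)$ has the eigenvalue $e^{s_0h}$, of modulus greater than one. In a chart at $\chi_-$, split vectors as $X=X_u+X_s$ according to the spectrum outside and inside the closed unit disc. In adapted norms, $D\Phi(\chi_-)$ multiplies $|X_u|$ by at least $\Lambda_u$ and $|X_s|$ by at most $\Lambda_s$, where $\Lambda_u>\max\{1,\Lambda_s\}$.

Take a small closed ball $U$ about $\chi_-$. Since $\Phi$ is $C^1$, if two points of $U$ differ by a vector in the open cone $\{|X_u|>|X_s|\}$, then so do their images, and $|X_u|$ grows by a fixed factor greater than one. Let $Z$ be the closed set of states whose iterates all remain in $U$. It follows that no two points of $Z$ differ by a vector in the cone.

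Every state attracted to $\chi_-$ lies in some $\Phi^{-j}(Z)$. If these states contained a nonempty open set, Baire's theorem would give an interior point $Y$ of some $\Phi^{-j}(Z)$. The range of $D\Phi^j(Y)$ is dense, so it meets the cone. Moving from $Y$ a short distance in a suitable direction would then produce two points of $Z$ whose difference lies in the cone. This contradiction completes the proof.

\end{document}
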